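# A Short Proof of the Dual-Self Aggregation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang (2024) considers rules that aggregate the beliefs of finitely many experts on a finite space of at least three states. Under Pareto and Monotonicity, such a rule satisfies Weak Commutativity exactly when it is a dual-self rule, a max–min of weighted averages of the experts' expected utilities. I give a short, elementary proof. Three changes of payoffs produce the aggregation functional, one application of the axiom makes it constant linear, and one first-order condition supplies the weights. No representation theorem is invoked. The proof also dispenses with the original assumption that utility is unbounded.

## 1. Introduction

When can a decision-maker (DM) ignore the order in which she pools expert opinions and conditions on news? *Weak Commutativity*, introduced by Yang (2024), asks that the order be irrelevant when the news rules out only states on whose probabilities the experts agree. Yang's main representation theorem assumes at least three states and two unanimity conditions, Pareto and Monotonicity. It says that the axiom holds exactly when the DM evaluates each act $f$ by

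$$
\max_{\Lambda\in\boldsymbol\Lambda}\ \min_{\lambda\in\Lambda}\ \sum_{i}\lambda_i\int_\Omega u\circ f\,d\mu_i .
$$

Here $\mu_i$ is expert $i$'s belief, and $\boldsymbol\Lambda$ is a fixed collection of sets of weights on the experts.

Most of the difficulty in the original proof lies in two places. One is a lemma on stochastic matrices, which shows that the DM's value for an act depends only on the experts' values for it. The other is the representation theorem of Chandrasekher, Frick, Iijima and Le Yaouanq (2022), which gives that dependence its max–min form. This paper replaces both by direct arguments. An example conveys the first.

**Thought Experiment 1** (A Spare State). An act pays utilities $(0,10,5)$. Alice values it at $2$ and Bob at $7$. By Monotonicity, the DM's value is unchanged if their beliefs move in a way that preserves these two numbers. By Pareto, it is unchanged if we rewrite a payoff that both consider impossible. So move their beliefs onto states $\{1,2\}$, then $\{2,3\}$, then $\{1,3\}$, each time rewriting the spare state:

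$$
(0,10,5)\ \to\ (0,10,2)\ \to\ (7,10,2)\ \to\ (7,2,2).
$$

Nothing of the original act survives except the two expert values.

The second argument starts from the observation that a max–min formula only requires weights satisfying *two* linear inequalities at a time. I choose the weight that minimizes the sum of the squared violations. Its first-order condition forces both violations to be zero.

Neither argument leaves the range of $u$, so bounded utility is covered without extra work.

### 1.1 Literature Review

**Commutativity and Pooling.** The requirement that pooling commute with updating goes back to Madansky (1964); see also Genest (1984) and Dietrich (2021). The model and theorem studied here are Yang's. So are the plan of passing through a monotone, constant linear functional, the test profile in Step 2, and the calculation in Step 4. A later revision of Yang's paper imposes the axiom only on events that omit one state, and still uses unbounded utility to obtain the functional. Corollary 3.1 covers that form of the axiom. Numbering and comparisons of proofs refer to the July 2024 version; I have not examined the revision's appendix.

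**Unanimity and Neutrality.** Using a third state to show that an aggregator treats all events alike is a classical device (Aczél and Wagner, 1980; McConway, 1981). Hill (2011) proves a related result for maxmin preferences. Yang's Appendix C already moves beliefs onto an act's best and worst states. The simplification in Step 1 is that repeating this move suffices for the entire lemma.

**Max–Min Representations.** The max–min form of monotone, constant linear functionals is known. Besides Chandrasekher et al. (2022), see Akian, Gaubert and Hochart (2018) and Xia (2020). The sets $\Lambda_b$ in Step 3 appear, in min–max form, in Corollary 3.11 of Akian et al. The collection I use is the maximal family in Xia's Theorem 4.1. My least-squares argument adapts the classical nearest-point proof of theorems of the alternative (von Neumann and Morgenstern, 1944).

Section 2 describes the model and Section 3 states the theorem. Section 4 compares the proofs and comments on the assumptions. Appendix A contains the complete proof.

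## 2. Setup

The state space $\Omega=\{1,2,3,\dots\}$ is finite, with $|\Omega|\ge3$. Outcomes lie in a convex set $X$, and the DM's taste is an affine function $u:X\to\mathbb R$. Its range $D=u(X)$ is an interval, which may be bounded; Yang takes $D=\mathbb R$. An act is a map $f:\Omega\to X$. The experts are $N=\{1,\dots,n\}$, and a *profile* is a list of beliefs $\boldsymbol\mu=(\mu_1,\dots,\mu_n)\in(\Delta\Omega)^n$.

**Definition 2.1.** An *aggregation rule* assigns to each profile $\boldsymbol\mu$ a continuous, statewise monotone weak order $\succsim_{\boldsymbol\mu}$ on acts that ranks constant acts by $u$. This order is represented by $U_{\boldsymbol\mu}$, where $U_{\boldsymbol\mu}(f)\in D$ is the utility of a certainty equivalent of $f$.

By statewise monotonicity, $U_{\boldsymbol\mu}(f)$ depends on $f$ only through $u\circ f$. I therefore identify acts with vectors $v\in D^\Omega$. The *evaluation profile* of $v$ is

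$$
\boldsymbol\mu\cdot v=(\mu_1\cdot v,\dots,\mu_n\cdot v)\in D^N .
$$

Vector inequalities are coordinatewise, and a number also stands for the corresponding constant vector. Thus $U_{\boldsymbol\mu}(c)=c$ for $c\in D$.

**Assumption 1** (Regularity). For all profiles $\boldsymbol\mu,\boldsymbol\nu$ and acts $v,w$:

1. (Pareto) $\boldsymbol\mu\cdot v\ge\boldsymbol\mu\cdot w$ implies $U_{\boldsymbol\mu}(v)\ge U_{\boldsymbol\mu}(w)$.
2. (Monotonicity) $\boldsymbol\mu\cdot v\ge\boldsymbol\nu\cdot v$ implies $U_{\boldsymbol\mu}(v)\ge U_{\boldsymbol\nu}(v)$.

If every expert gives the event $E$ positive probability, $\boldsymbol\mu^E$ denotes the profile of their Bayesian posteriors. The act $vEh$ equals $v$ on $E$ and $h$ elsewhere.

**Definition 2.2.** Write $v\succsim^E_{\boldsymbol\mu}w$ if $vEh\succsim_{\boldsymbol\mu}wEh$ for all acts $h$.

## 3. Weakly Commutative Rules

### 3.1 The Axiom

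Disagreement in $\boldsymbol\mu$ is *restricted within* $E$ if $\mu_i(E)>0$ for all $i$ and $\mu_1(\omega)=\dots=\mu_n(\omega)$ for all $\omega\notin E$.

**Axiom 1** (Weak Commutativity). Whenever disagreement in $\boldsymbol\mu$ is restricted within $E$, the relations $\succsim^E_{\boldsymbol\mu}$ and $\succsim_{\boldsymbol\mu^E}$ coincide.

### 3.2 Dual-Self Rules

A *weight* is an element of $\Delta N$. Let $\mathcal K$ be the space of nonempty closed convex subsets of $\Delta N$, with the Hausdorff metric.

**Definition 3.1.** An aggregation rule is a *dual-self rule* if there is a nonempty compact collection $\boldsymbol\Lambda\subset\mathcal K$ such that, for all $\boldsymbol\mu$ and $v$,

$$
U_{\boldsymbol\mu}(v)=\max_{\Lambda\in\boldsymbol\Lambda}\ \min_{\lambda\in\Lambda}\ \lambda\cdot(\boldsymbol\mu\cdot v). \tag{1}
$$

**Theorem 3.1.** *Let $\Omega$ be finite with $|\Omega|\ge3$. A regular aggregation rule satisfies Weak Commutativity if and only if it is a dual-self rule.*

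The case $D=\mathbb R$ is Theorem 3.3 of Yang (2024).

**Sketch of the Proof.** The three moves of Thought Experiment 1 give $U_{\boldsymbol\mu}(v)=I(\boldsymbol\mu\cdot v)$ for a monotone functional $I$. Letting all experts put the same probability on a spare state shows that $I$ respects mixtures with constants. Least squares then yields, for any evaluation profiles $a$ and $b$, a weight with $\lambda\cdot a\le I(a)$ and $\lambda\cdot b\ge I(b)$. Hence minimizing over $\{\lambda:\lambda\cdot b\ge I(b)\}$ never overestimates $I$ and is exact at $b$, which gives (1). The converse is a substitution.

The proof uses the axiom at a single event, which has the following consequence.

**Corollary 3.1.** *Let $\Omega$ be finite with $|\Omega|\ge3$. A regular rule is a dual-self rule if and only if it satisfies Axiom 1 for the events that omit exactly one state.*

## 4. Discussion

The table compares the two proofs of the "only if" side.

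| Task | Yang (2024) | This paper |
|---|---|---|
| Construct $I$ | Reduction to bets, then matrix identities that halve probabilities and double stakes, with several cases | The single chain (2), with no cases |
| Prove constant linearity | Conditional preferences on an event and on its complement | One conditional indifference |
| Obtain the max–min form | Theorem of Chandrasekher et al. (2022) | The first-order condition (4) |

For the last task one could instead follow Akian et al. (2018), who work in general vector spaces. They construct auxiliary sublinear functions, represent them by the Hahn–Banach theorem, and identify the representing sets. Lemma A.3 avoids these steps. It also uses constant linearity exactly as the axiom delivers it, so homogeneity and translation invariance need not be derived.

Doubling stakes is why Yang's matrix lemma needs unbounded utility. Theorem 3.1 shows that this assumption can be dropped.

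The third state cannot be dropped. With two states, two experts and $D=\mathbb R$, consider the regular rule

$$
U_{\boldsymbol\mu}(v)=\log\left(\tfrac12e^{\mu_1\cdot v}+\tfrac12e^{\mu_2\cdot v}\right).
$$

It satisfies Axiom 1, because experts who agree on one state agree on both, and the DM then maximizes expected utility. It is not positively homogeneous in $v$ when they disagree, so it does not have the form (1).

## Appendix A. Proof of Theorem 3.1

Steps 1–3 prove the "only if" side, for a fixed regular rule satisfying Weak Commutativity. Step 4 proves the converse.

### Step 1: The Aggregation Functional

**Lemma A.1.** *There is a monotone $I:D^N\to D$ such that $U_{\boldsymbol\mu}(v)=I(\boldsymbol\mu\cdot v)$ for all $\boldsymbol\mu$ and $v$. In particular, $I(c)=c$ for $c\in D$.*

*Proof.* Fix $a\in D^N$, and let $m=\min_i a_i$ and $M=\max_i a_i$. Call two distinct states a *bracket* for $v$ if $v$ pays at most $m$ in one and at least $M$ in the other.

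If $\boldsymbol\mu\cdot v=a$ for some $\boldsymbol\mu$, then a worst and a best state of $v$, chosen distinct, form a bracket. Conversely, given a bracket, every $a_i$ is a mixture of its two payoffs. So $\boldsymbol\mu\cdot v=a$ for some profile concentrated on that bracket.

For an act $v$ with a bracket, put $\phi(v)=U_{\boldsymbol\mu}(v)$, where $\boldsymbol\mu$ is any profile with $\boldsymbol\mu\cdot v=a$. By Monotonicity, the choice of $\boldsymbol\mu$ does not matter. Choosing it concentrated on a given bracket and applying Pareto shows that *changing payoffs outside a bracket does not change $\phi$.*

Let $\{s,t\}$ be a bracket for $v$, with $v_s\le m$ and $v_t\ge M$, and let $r$ be a third state. Write $(x,y,z)$ for the act paying $x$ in $s$, $y$ in $t$, and $z$ in all other states. Using the brackets $\{s,t\}$, $\{r,t\}$ and $\{r,s\}$ in turn gives

$$
\phi(v)=\phi(v_s,v_t,m)=\phi(M,v_t,m)=\phi(M,m,m). \tag{2}
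$$

Thus $\phi(v)=\phi(e^s)$, where $e^s$ pays $M$ in $s$ and $m$ elsewhere. Applied to $v=e^t$, this gives $\phi(e^t)=\phi(e^s)$ for all $s\ne t$. So $\phi$ is constant, and I define $I(a)$ to be its value.

Finally, let $a\le b$. An act paying $\min_i a_i$ in one state and $\max_i b_i$ in another has both $a$ and $b$ as evaluation profiles, under suitable beliefs. Monotonicity gives $I(a)\le I(b)$. ∎

### Step 2: Constant Linearity

**Lemma A.2.** *For all $a\in D^N$, $c\in D$ and $\beta\in[0,1]$,*

$$
I(\beta a+(1-\beta)c)=\beta I(a)+(1-\beta)c. \tag{3}
$$

*Proof.* The case $\beta=0$ is $I(c)=c$, so let $\beta>0$. Take an act $v$ with $v_1=\min_i a_i$ and $v_2=\max_i a_i$, and a profile $\boldsymbol\mu$ concentrated on $\{1,2\}$ with $\boldsymbol\mu\cdot v=a$. Put $E=\Omega\setminus\{3\}$ and $\nu_i=\beta\mu_i+(1-\beta)\delta_3$, where $\delta_3$ is the point mass at state $3$.

Disagreement in $\boldsymbol\nu$ is restricted within $E$, and $\boldsymbol\nu^E=\boldsymbol\mu$. Under $\boldsymbol\mu$, the act $v$ is indifferent to the constant act $I(a)$. Weak Commutativity therefore gives

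$$
U_{\boldsymbol\nu}(vEc)=U_{\boldsymbol\nu}\big(I(a)Ec\big).
$$

The evaluation profiles of these two acts are $\beta a+(1-\beta)c$ and the constant $\beta I(a)+(1-\beta)c$. Lemma A.1 now gives (3). ∎

### Step 3: The Weights

**Lemma A.3.** *For all $a,b\in D^N$, some weight $\lambda$ satisfies $\lambda\cdot a\le I(a)$ and $\lambda\cdot b\ge I(b)$.*

*Proof.* Write $z_+=\max\{z,0\}$. Choose $\lambda$ in the compact set $\Delta N$ to minimize $p^2+q^2$, where

$$
p=(\lambda\cdot a-I(a))_+,\qquad q=(I(b)-\lambda\cdot b)_+ .
$$

The function $(z_+)^2$ has derivative $2z_+$. Moving $\lambda$ toward the point mass on expert $i$ cannot lower the objective, so $p(a_i-\lambda\cdot a)-q(b_i-\lambda\cdot b)\ge0$ for every $i$. In vector form,

$$
p\,a+q\,(\lambda\cdot b)\ \ge\ q\,b+p\,(\lambda\cdot a). \tag{4}
$$

Suppose $p+q>0$. After division by $p+q$, each side of (4) is a mixture of a vector in $D^N$ and a constant in $D$. Since $I$ is monotone and satisfies (3),

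$$
p\,I(a)+q\,(\lambda\cdot b)\ \ge\ q\,I(b)+p\,(\lambda\cdot a).
$$

Rearranging gives $0\ge p(\lambda\cdot a-I(a))+q(I(b)-\lambda\cdot b)=p^2+q^2$, a contradiction. Hence $p=q=0$. ∎

Now define

$$
\boldsymbol\Lambda=\Big\{\Lambda\in\mathcal K:\ \min_{\lambda\in\Lambda}\lambda\cdot a\le I(a)\ \text{ for all }a\in D^N\Big\}.
$$

For each $b\in D^N$, the set $\Lambda_b=\{\lambda\in\Delta N:\lambda\cdot b\ge I(b)\}$ is closed and convex. By Lemma A.3, it is nonempty and belongs to $\boldsymbol\Lambda$. The minimum of $\lambda\cdot b$ is at most $I(b)$ over every member of $\boldsymbol\Lambda$, and at least $I(b)$ over $\Lambda_b$. Therefore

$$
I(b)=\max_{\Lambda\in\boldsymbol\Lambda}\ \min_{\lambda\in\Lambda}\ \lambda\cdot b ,
$$

and taking $b=\boldsymbol\mu\cdot v$ gives (1).

It remains to check compactness. Each map $\Lambda\mapsto\min_{\lambda\in\Lambda}\lambda\cdot a$ is $\|a\|$-Lipschitz in the Hausdorff metric, so $\boldsymbol\Lambda$ is closed in $\mathcal K$. By Blaschke's selection theorem, the nonempty closed convex subsets of a compact set in $\mathbb R^n$ form a compact space in that metric (Schneider, 2014, Section 1.8). So $\mathcal K$, and hence $\boldsymbol\Lambda$, is compact.

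### Step 4: The "If" Side

Suppose (1) holds and disagreement in $\boldsymbol\mu$ is restricted within $E$. Then neither $\alpha=\mu_i(E)>0$ nor $c_h=\sum_{\omega\notin E}\mu_i(\omega)h_\omega$ depends on $i$, and

$$
\boldsymbol\mu\cdot(vEh)=\alpha\,(\boldsymbol\mu^E\cdot v)+c_h .
$$

Since weights sum to one, (1) gives $U_{\boldsymbol\mu}(vEh)=\alpha\,U_{\boldsymbol\mu^E}(v)+c_h$ for all acts $v,h$. Hence $v\succsim^E_{\boldsymbol\mu}w$ if and only if $v\succsim_{\boldsymbol\mu^E}w$. This proves Theorem 3.1. ∎

*Proof of Corollary 3.1.* Steps 1–3 use Axiom 1 only for $E=\Omega\setminus\{3\}$, and Step 4 derives it for every event. ∎
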